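\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Uc}{\mathcal{U}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{A Short Convergence Proof for Gaussian-Smoothed Guidance Vector Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gon\c{c}alves, Wu, Rezende and Yao smooth the closest-point guidance vector
field of a curve by averaging it along the curve with Gaussian weights of width
$r$. For constant positive gains and a static simple closed curve of bounded
curvature, they prove that the resulting field is infinitely differentiable,
that it tends to the original field off the medial axis as $r\to0^+$, and that,
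for small $r$, almost every trajectory is captured by a shrinking neighborhood
of the curve, in which it never stops. We give a short, self-contained proof of
this result under the same hypotheses. Two elementary lemmas replace the
original eight. The argument also shows that, for small $r$, the neighborhood
can be taken to be a tube of radius proportional to $r$, in which the
tangential speed is at least half its nominal value.
\end{abstract}

\section{Introduction}

A guidance vector field (GVF) prescribes a velocity at each configuration of a
robot so as to bring it to a target curve and carry it along that curve. The
GVF of Rezende, Gon\c{c}alves and Pimenta \cite{Rezende} is built from the
closest point of the curve. It is therefore undefined on the \emph{medial
axis}, where that point is not unique, and this is an obstacle for controllers
that differentiate the guidance signal.

Gon\c{c}alves, Wu, Rezende and Yao \cite{GWRY} remove the obstacle by averaging
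over the whole curve with Gaussian weights of width $r$. Their main result
\cite[Proposition~1]{GWRY} says that the averaged field is smooth, approximates
the original one and, for small $r$, still guides almost every trajectory.
Their proof, the only one we know of, takes eight lemmas. It develops an error
bound and a covariance formula for averages of general functions, computes the
Jacobian of the field, follows a weighted volume over an infinite time horizon,
and invokes the tubular neighborhood theorem.

In this paper, we shorten the proof by two observations. First, the squared
distance to a point moving along the curve, minus its minimum, lies between two
parabolas. Near the curve, this one inequality shows both that the closest
point is unique and that the two fields differ by $O(r)$. Second, the
convergence argument needs only the divergence of the \emph{numerator} of the
averaged field, and this can be computed in one line under the integral sign.
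The normalized weights are never differentiated.

We keep the plan of \cite{GWRY}, which is to enter a tube by a density argument
and then to show that the tube cannot be left. The choice of density, the
divergence identity \eqref{eq:div} with its cancellation around the closed
curve, and the way we bound the normalizing integral from below are also from
that paper. Densities as a tool for almost global convergence are due to
Rantzer \cite{Rantzer}; see \cite{KWL} for invariant sets. Differentiating the
weighted volume of an invariant set at time zero is the classical
Bendixson--Dulac argument, of which \cite[Proposition~5]{Furtat} is a recent
instance.

Our approximation lemma is a case of Laplace's method, and its normal part has
close relatives in the theory of diffusion models. Wan et al.\ \cite{Wan} prove
that Gaussian-weighted means converge to the closest point off the medial axis,
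give rates, and obtain invariant neighborhoods from an acute-angle condition.
Kharitenko et al.\ \cite[Theorem~1]{Kharitenko} bound the error by
$O(r|\log r|^3)$ uniformly near a compact $C^3$ manifold. Quadratic lower
bounds like the one in \eqref{eq:parabolas} go back to Federer \cite{Federer}.
No result of the cited works is assumed in our proof.

For static regular curves (Definition~\ref{def:curve}) and constant positive
gains, the \textbf{contributions} are the following.
\begin{itemize}
\item \textbf{Simplification}: a proof of all three statements of
\cite[Proposition~1]{GWRY} that uses only calculus and the smooth dependence of
solutions of differential equations on their initial conditions.
\item \textbf{Explicit bounds}: formulas for an admissible range of $r$ and for
the radius of the tube, which is linear in $r$, and a lower bound on the
tangential speed in the tube. No rate for the radius is stated in \cite{GWRY}.
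\end{itemize}

\subsection{Basic Definitions}

Vectors are columns in $\R^n$, and $\|\cdot\|$ is the Euclidean norm. The
operators $\nabla$ and $\dv$ act on the configuration $p$. ``Almost every''
refers to Lebesgue measure. A set is \emph{positively invariant} if solutions
that start in it remain in it at all later times. We follow the notation of
\cite{GWRY}, omitting the subscript $\Cc$.

\section{Methodology}

\subsection{The Original Vector Field}

\begin{definition}\label{def:curve}
A curve $\Cc\subset\R^n$ of length $\ell$ is \emph{regular} if it has an
$\ell$-periodic, twice differentiable arc-length parametrization
$\gamma:\R\to\R^n$ that is injective on $[0,\ell)$ and satisfies
$\|\gamma''\|\le\kappa$ for some finite $\kappa>0$. Its unit tangent is
$T(\gamma(s))=\gamma'(s)$. We write $d(p)$ for the distance from $p$ to $\Cc$,
and $\Uc$ for the set of points $p$ having exactly one closest point $p^*(p)$
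on $\Cc$.
\end{definition}

Since $\gamma'$ is $\kappa$-Lipschitz, we have
\begin{equation}\label{eq:taylor}
\|\gamma(t+s)-\gamma(t)-s\gamma'(t)\|\le\kappa s^2/2 .
\end{equation}
There is also a constant $c\in(0,1]$ such that, for all $t$,
\begin{equation}\label{eq:chord}
c|s|\le\|\gamma(t+s)-\gamma(t)\|\le|s| \quad\text{if } |s|\le\ell/2 .
\end{equation}
Indeed, the ratio $\|\gamma(t+s)-\gamma(t)\|/|s|$ is at least $1/2$ for
$0<|s|\le1/\kappa$ by \eqref{eq:taylor}, and it is continuous and positive on
the compact set $0\le t\le\ell$, $1/\kappa\le|s|\le\ell/2$.

Fix gains $G,H>0$ and, for $\xi\in\Cc$, put
\[
\psi(\xi,p)\triangleq G(\xi-p)+HT(\xi).
\]
For a static curve and constant gains, the GVF of \cite{Rezende} is
$\Psi(p)\triangleq\psi(p^*(p),p)$, defined for $p\in\Uc$.

\subsection{The Modified Vector Field}

\begin{definition}
For $r>0$, let
\[
w(s,p)\triangleq e^{-\|\gamma(s)-p\|^2/(2r^2)},\qquad
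Z(p)\triangleq\int w(s,p)\,ds,
\]
where integrals in $s$ run over one period unless limits are shown. The
smoothed GVF of \cite{GWRY} is
\begin{equation}\label{eq:field}
\Psi^r(p)\triangleq\frac1{Z(p)}\int w(s,p)\,\psi(\gamma(s),p)\,ds .
\end{equation}
\end{definition}

The main result below is \cite[Proposition~1]{GWRY}, made quantitative by the
constants
\begin{gather*}
\delta\triangleq\frac{c^2}{2\kappa},\qquad
L\triangleq\frac{5(G+H\kappa)}{c^2},\qquad
K\triangleq\sqrt n+\frac LG,\\
r_{\max}\triangleq\min\Big\{\frac\ell2,\ \frac\delta K,\ \frac H{2L}\Big\}.
\end{gather*}

\begin{proposition}\label{prop:main}
Let $\Cc$ be a regular curve and let $G,H>0$ be constants.
\begin{itemize}
\item For each $r>0$, the field $\Psi^r$ is infinitely differentiable on
$\R^n$.
\item For each $p\in\Uc$, we have $\Psi^r(p)\to\Psi(p)$ as $r\to0^+$.
\item For $0<r\le r_{\max}$, the tube
\[
\Cc^r\triangleq\{p\in\R^n \mid d(p)\le Kr\}
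\]
is positively invariant for $\dot p=\Psi^r(p)$, and the solution from almost
every initial condition enters it in finite time. Solutions never stop in the
tube: $\Cc^r\subseteq\Uc$ and
\[
T(p^*(p))^\top\Psi^r(p)\ge H/2\quad\text{for all }p\in\Cc^r .
\]
As $r\to0^+$, the tubes decrease to $\Cc$ and converge to it in Hausdorff
distance.
\end{itemize}
\end{proposition}

The proof is in the Appendix. Lemma~\ref{lem:approx} compares $\Psi^r$ with
$\Psi$, and takes the place of Lemmas~1 and~2 of \cite{GWRY} and of the tubular
neighborhood theorem. Lemma~\ref{lem:entry} brings almost every trajectory into
the tube, and takes the place of their Lemmas~3--6. Because the error bound is
uniform near the curve, their Lemmas~7 and~8, on invariance and on the absence
of zeros, reduce to one inner product each. In particular, the distance
function is never differentiated.

\section{Conclusion}

For static regular curves and constant gains, the guarantees of \cite{GWRY}
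follow from a quadratic bound along the curve and a divergence computed under
the integral sign. For $r\le r_{\max}$, almost every trajectory eventually has
tracking error at most $Kr$. We have not optimized the constants. As in
\cite[Proposition~1]{GWRY}, the result concerns the exact field
\eqref{eq:field} under first-order dynamics. Sampled implementations,
state-dependent gains and moving curves are not treated here.

\section{Appendix}

We prove two lemmas and then deduce the proposition. Throughout, $\Cc$ is a
regular curve and $G,H>0$.

\begin{lemma}\label{lem:approx}
(a) If $p\in\Uc$, then $\Psi^r(p)\to\Psi(p)$ as $r\to0^+$.

(b) If $d(p)\le\delta$, then $p\in\Uc$, and $\|\Psi^r(p)-\Psi(p)\|\le Lr$ for
$0<r\le\ell/2$.
\end{lemma}

\begin{proof}
Fix any $p$, write $d=d(p)$, and let $q$ be a point of $\Cc$ closest to $p$.
Shift the parameter so that $\gamma(0)=q$, and let $s$ range over
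$[-\ell/2,\ell/2]$. By minimality, $(q-p)^\top\gamma'(0)=0$, so
\begin{align*}
g(s)&\triangleq\|\gamma(s)-p\|^2-d^2\\
&=\|\gamma(s)-q\|^2+2(q-p)^\top\big(\gamma(s)-q-s\gamma'(0)\big).
\end{align*}
By \eqref{eq:taylor} and \eqref{eq:chord},
\begin{equation}\label{eq:parabolas}
(c^2-\kappa d)s^2\le g(s)\le(1+\kappa d)s^2 .
\end{equation}
Let $0<r\le\ell/2$ and $\rho(s)=w(s,p)/Z(p)$. Keeping only $|s|\le r$ in the
denominator and using the upper bound on $g$, we get
\begin{equation}\label{eq:rho}
\rho(s)=\frac{e^{-g(s)/(2r^2)}}{\int e^{-g(u)/(2r^2)}du}
\le\frac{e^{(1+\kappa d)/2}}{2r}\,e^{-g(s)/(2r^2)} .
\end{equation}
The function $s\mapsto\psi(\gamma(s),p)$ is $(G+H\kappa)$-Lipschitz, and $\rho$
has integral one. Hence
\begin{equation}\label{eq:error}
\|\Psi^r(p)-\psi(q,p)\|\le(G+H\kappa)\int|s|\rho(s)\,ds .
\end{equation}

(a) Let $0<\varepsilon<\ell/2$. Since $q$ is the only closest point, $g$ has a
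positive minimum on $\varepsilon\le|s|\le\ell/2$, so $\rho\to0$ uniformly there
by \eqref{eq:rho}. The remaining values of $s$ contribute at most $\varepsilon$
to the integral in \eqref{eq:error}. As $\varepsilon$ is arbitrary, the
integral tends to zero.

(b) Now $\kappa d\le c^2/2\le1/2$, so \eqref{eq:parabolas} gives
$g(s)\ge c^2s^2/2$. In particular, $q$ is the only closest point. By
\eqref{eq:rho}, the integral in \eqref{eq:error} is at most
\[
\frac{e^{3/4}}{2r}\int_{-\infty}^{\infty}|s|\,e^{-c^2s^2/(4r^2)}ds
=\frac{2e^{3/4}r}{c^2}\le\frac{5r}{c^2}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:entry}
Let $r>0$ and $R>\sqrt n\,r$. The field $\Psi^r$ is infinitely differentiable,
the solutions of $\dot p=\Psi^r(p)$ exist for all $t\ge0$, and the solution
from almost every initial condition reaches the set $\{d<R\}$.
\end{lemma}

\begin{proof}
All $p$-derivatives of $w$ and $w\psi$ are jointly continuous in $(s,p)$, so we
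may differentiate under the integral sign any number of times. Since $Z>0$, the
field \eqref{eq:field} is infinitely differentiable. From
$\nabla w=w\,(\gamma-p)/r^2$, $\partial_sw=-\gamma'^\top\nabla w$ and
$\dv\psi=-nG$, we obtain
\[
\dv(w\psi)=Gw\Big(\frac{\|\gamma-p\|^2}{r^2}-n\Big)-H\,\partial_sw .
\]
The last term integrates to zero over a period. Thus
\begin{equation}\label{eq:div}
\dv(Z\Psi^r)=G\int w\Big(\frac{\|\gamma-p\|^2}{r^2}-n\Big)ds,
\end{equation}
which is positive wherever $d(p)\ge R$.

The vector $\Psi^r(p)+Gp$ is an average of $G\gamma+H\gamma'$, hence bounded
independently of $p$. So $p^\top\Psi^r(p)<0$ for large $\|p\|$, and every
sufficiently large closed ball $B$ centered at the origin is positively
invariant. In particular, the flow $\Phi_t$ exists for all $t\ge0$. For such a
ball, let
\[
A=\{p\in B\mid d(\Phi_t(p))\ge R\ \text{ for all }t\ge0\}.
\]
This set is compact and $\Phi_t(A)\subseteq A$. By a change of variables, for
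$t\ge0$,
\[
\int_A Z(\Phi_t(p))\det\frac{\partial\Phi_t}{\partial p}\,dp
=\int_{\Phi_t(A)}Z\,dp\le\int_AZ\,dp,
\]
with equality at $t=0$. The integrand on the left is smooth in $(t,p)$, and its
$t$-derivative at $t=0$ is
$\nabla Z^\top\Psi^r+Z\dv\Psi^r=\dv(Z\Psi^r)$. Differentiating at $t=0$
therefore gives
\[
\int_A\dv(Z\Psi^r)\,dp\le0 .
\]
The integrand is positive on $A$ by \eqref{eq:div}, so $A$ has measure zero.
Countably many such balls cover $\R^n$, which proves the lemma.
\end{proof}

We now prove \textbf{Proposition~\ref{prop:main}}.

\textbf{First statement}: this is part of Lemma~\ref{lem:entry}.

\textbf{Second statement}: this is Lemma~\ref{lem:approx}(a).

\textbf{Third statement}: let $0<r\le r_{\max}$. Since $K>\sqrt n$,
Lemma~\ref{lem:entry} with $R=Kr$ shows that almost every solution enters
$\Cc^r$ in finite time. Since $Kr\le\delta$ and $r\le\ell/2$,
Lemma~\ref{lem:approx}(b) shows that each $p\in\Cc^r$ has a unique closest
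point $q$, and that
\[
\Psi^r(p)=G(q-p)+HT(q)+\eta,\qquad\|\eta\|\le Lr .
\]
The vectors $p-q$ and $T(q)$ are orthogonal. Taking inner products with each of
them gives
\begin{align}
T(q)^\top\Psi^r(p)&\ge H-Lr\ge H/2,\label{eq:tangent}\\
(p-q)^\top\Psi^r(p)&\le d(p)\big(Lr-G\,d(p)\big).\label{eq:normal}
\end{align}
Inequality \eqref{eq:tangent} is the claimed bound on the speed. The right side
of \eqref{eq:normal} is negative when $d(p)=Kr$, because $GK>L$.

Suppose that a solution is in $\Cc^r$ at time $t_0$ and outside it at a later
time $t_2$. Let $t_1$ be the last time in $[t_0,t_2]$ at which it is in
$\Cc^r$, so that $d(p(t_1))=Kr$. Hold $q=p^*(p(t_1))$ fixed. By
\eqref{eq:normal}, the derivative of $\|p(t)-q\|^2$ at $t_1$ is negative. Hence
$d(p(t))\le\|p(t)-q\|<Kr$ for $t$ slightly greater than $t_1$, contrary to the
choice of $t_1$. So $\Cc^r$ is positively invariant.

Finally, the neighborhoods $\Cc^r$ of $\Cc$ are nested, their intersection is
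$\Cc$, and the Hausdorff distance from $\Cc^r$ to $\Cc$ is at most $Kr$.
\hfill$\blacksquare$

\end{document}
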